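\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Dom}{dom}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{The specific heat of algorithmic information theory\\
above the critical temperature}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
Tadaki defined the specific heat $C(T)$ of an optimal computer as the limit of
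the specific heats $C_k(T)$ of its first $k$ programs.
He proved that $C(T)$ is partially random for computable $T\in(0,1)$ and
infinite for $T=1$, and he left open whether it diverges for $T>1$.
We settle this problem. The answer depends on the order in which the programs
are enumerated, and the following hold for every optimal computer.
The sets of temperatures $T>1$ at which $C(T)$ converges are, as the
enumeration varies, exactly the countable subsets of $(1,\infty)$.
A temperature $T>1$ is a point of convergence for some recursive enumeration if
and only if it is limit computable.
Finally, every enumeration satisfies
\[
  \limsup_{k\to\infty}C_k(T)\ge
  \frac{\ln 2}{4T^2}\left(\frac{2+2^{1/T}}{2-2^{1/T}}\right)^2
  \qquad(T>1).
\]
For a suitable optimal computer, one recursive enumeration attains this bound
at all $T>1$.
\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
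algorithmic information theory, thermodynamic quantities, specific heat,
phase transition, limit computability
\end{quotation}

\section{Introduction}

The basic object of algorithmic information theory (AIT) is an optimal computer
$U$, whose shortest programs measure the complexity of strings.
If the length of a program is regarded as its energy, then the programs for $U$
form a statistical mechanical system, with partition function
$Z(T)=\sum_{p\in\Dom U}2^{-\abs{p}/T}$ at temperature $T$ \cite{T02,CS06}.
The value $Z(1)$ is Chaitin's $\Omega$ \cite{C75}.

Tadaki \cite{T08,T09} studied the free energy $F(T)$, the energy $E(T)$, the
entropy $S(T)$, and the specific heat $C(T)$ of this system.
Each of them is defined by enumerating $\Dom U$, evaluating the quantity for the
first $k$ programs, and letting $k\to\infty$.
At a computable temperature $T\in(0,1)$ all these quantities have compression
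rate $T$. His fixed point theorems state that a temperature $T\in(0,1)$ itself
has compression rate $T$ whenever one of $Z(T)$, $F(T)$, $E(T)$, $S(T)$ is
computable. Above the critical temperature $T=1$ those four quantities are
infinite. The specific heat is the one remaining case, and its divergence for
$T>1$ is posed as an open problem in the footnote to
\cite[Theorem~3.3]{T09}.
The phase transition at $T=1$ has since been examined from several sides
\cite{BS12,T13,S19}, but to our knowledge this problem has not been solved.

In this paper we determine how far the divergence theorem extends to the
specific heat. For $T>1$, unlike $T<1$, the enumeration matters.
Whatever the enumeration, $C(T)$ fails to converge at all but countably many
$T>1$. This cannot be improved, because every countable subset of $(1,\infty)$
is the exceptional set of some enumeration.
For recursive enumerations, which are the ones used in \cite{T09}, the
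temperatures that can be exceptional are exactly the limit computable ones, and
the exceptional set can be the set of all rationals $T>1$.
These results hold for every optimal computer.
We also prove a lower bound on the specific heat which is independent of the
computer and of the enumeration. For a suitable optimal computer we show that,
at a given $T>1$, every value allowed by this bound is taken under some
enumeration.

The obstruction to convergence is that program lengths are integers.
A similar effect is known for entire functions, where one power series is fixed
and the radius tends to infinity; see Hayman \cite{H68}, the constant $1/4$ of
Boichuk and Gol'dberg \cite{BG74}, and Hilberdink \cite{H20}.
Here the radius is fixed, and the terms of a divergent series arrive in an
arbitrary order. Our proofs do not use those results.

Section~\ref{prelim} fixes notation, and Section~\ref{previous} recalls
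Tadaki's definitions and theorems.
Section~\ref{results} states the main results and develops the general theorems
on which they rest. The proofs are finished in Section~\ref{proofs}.
Section~\ref{further} gives further properties of recursive enumerations.

\section{Preliminaries}\label{prelim}

\subsection{Basic notation}

We write $\N^+$ for the set of positive integers.
A sequence \textit{converges} if it has a finite limit.
Finite sets count as countable. We put $\chi(x)=\min\{1,\max\{0,x\}\}$.

A real is \textit{limit computable} if it is the limit of a computable sequence
of rationals, or equivalently, if it is computable from the halting problem.
A real $\alpha$ is \textit{left-computable} if the set of rationals below
$\alpha$ is recursively enumerable (r.e.), and \textit{right-computable} if
$-\alpha$ is left-computable. Either property implies limit computability, and
the two together imply computability.
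For computable real functions we refer to \cite{W00}.

By a \textit{measure} we mean a nonnegative function on $\Z$.
The unit mass at $n$ is $\delta_n$, and $\norm{\nu}=\sum_l\abs{\nu(l)}$.
The mean and the variance $\Var\nu$ of a nonzero measure $\nu$ are those of the
probability distribution $\nu/\norm{\nu}$.
The \textit{tilt} of $\nu$ by $\gamma\in\R$ is the measure
$\nu^\gamma(l)=e^{\gamma l}\nu(l)$.
If $\nu$ and $\nu'$ are supported in $[0,N]$ and
$\norm{\nu-\nu'}\le\norm{\nu}/2$, then
\begin{equation}\label{perturb}
  \abs{\Var\nu-\Var\nu'}=O\bigl(N^2\norm{\nu-\nu'}/\norm{\nu}\bigr),
\end{equation}
with an absolute implied constant.

\subsection{Algorithmic information theory}

A \textit{computer} is a partial recursive function on binary strings with
prefix-free domain. It is \textit{optimal} if it simulates each computer with at
most a constant increase in the length of the input.
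Let $U$ be an optimal computer. The elements of $\Dom U$ are its
\textit{programs}, and $H(s)$ is the length of a shortest program for a string
or a natural number $s$.
We use the Kraft inequality $\sum_{p\in\Dom U}2^{-\abs{p}}\le1$ and the
following standard estimates \cite{C75,DH10}, in which $1\le j\le n$:
\begin{equation}\label{standard}
\begin{gathered}
  H(n)\le2\log_2n+O(1),\qquad H(n)\le H(n-j)+2\log_2j+O(1),\\
  \#\{p\in\Dom U\mid\abs{p}=n\}\le2^{n-H(n)+O(1)}.
\end{gathered}
\end{equation}

Call $l\in\N^+$ \textit{rich} for $U$ if $U$ has at least $2^l/l^3$ programs of
length $l$. The set of rich lengths is r.e.
The counting argument in the next lemma is known (see \cite{CNSS11}), and we
include it for convenience.

\begin{lemma}\label{rich}\hfill
\begin{enumerate}
\item For every optimal computer there is $d\in\N^+$ such that any $d$
  consecutive sufficiently large integers include a rich one.
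\item There is an optimal computer $U_0$ for which every $l\ge4$ is rich.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider the computer which reads a program $q$ with $U(q)=n\ge\abs{q}$, and
then reads and outputs $n-\abs{q}$ further bits. It shows that, for some constant
$c$ and all large $n$, at least $2^{n-H(n)}$ programs for $U$ have length at most
$n+c$. By \eqref{standard}, the number of programs of length at most $n-j_0$ is
$2^{n-H(n)}\,O(\sum_{j\ge j_0}j^22^{-j})$. This is at most $2^{n-H(n)-1}$ for a
suitable constant $j_0$. Put $d=j_0+c$. One of the $d$ lengths in $(n-j_0,n+c]$
then carries at least $2^{n-H(n)-1}/d$ programs. By \eqref{standard} that length
is rich if $n$ is large.

(ii) By the Kraft--Chaitin theorem \cite{C75} there is an r.e.\ prefix-free set
with $\lceil2^l/l^3\rceil$ strings of length $l-1$ for each $l\ge4$.
Let $U_0(1q)$ be the empty string for each $q$ in this set, and let
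$U_0(0p)=U(p)$.
\end{proof}

\section{The previous results}\label{previous}

An \textit{enumeration} is a sequence $p_1,p_2,\dotsc$ in which each program for
$U$ occurs exactly once. It is \textit{recursive} if $i\mapsto p_i$ is a
recursive function. Arbitrary enumerations are allowed in \cite{T08}, while a
recursive one is fixed in \cite{T09}.

\begin{definition}[Tadaki \cite{T08,T09}]
Given an enumeration, put
\[
  Z_k(T)=\sum_{i=1}^k2^{-\abs{p_i}/T},\qquad
  E_k(T)=\frac1{Z_k(T)}\sum_{i=1}^k\abs{p_i}2^{-\abs{p_i}/T},\qquad
  C_k(T)=E_k'(T)
\]
for $T>0$. The limits as $k\to\infty$ are the partition function $Z(T)$, the
energy $E(T)$, and the specific heat $C(T)$.\qed
\end{definition}

\begin{theorem}[Tadaki \cite{T02,T08}; see {\cite[Theorems~3.2 and 3.3]{T09}}]
\label{known}\hfill
\begin{enumerate}
\item For computable $T\in(0,1)$, $C(T)$ converges, and the first $n$ bits $s_n$
  of its fractional part satisfy $H(s_n)-Tn\to\infty$ and $H(s_n)/n\to T$.
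\item $C_k(1)\to\infty$.
\item For $T>1$, $Z_k(T)\to\infty$ and $E_k(T)\to\infty$.\qed
\end{enumerate}
\end{theorem}

The problem of \cite{T09} is whether $C(T)$ diverges for $T>1$.
We call
\[
  \{\,T>1\mid C_k(T)\text{ converges as }k\to\infty\,\}
\]
the \textit{convergence set} of the enumeration.

\section{The main results}\label{results}

For $T>1$ put
\[
  C_*(T)=\frac{\ln2}{4T^2}\left(\frac{2+2^{1/T}}{2-2^{1/T}}\right)^2 .
\]
As $T\downarrow1$, this function is asymptotic to $1/((T-1)^2\ln2)$.

\begin{theorem}[lower bound]\label{lower}
For every optimal computer, every enumeration, and every $T>1$, we have
$\limsup_{k\to\infty}C_k(T)\ge C_*(T)$.\qed
\end{theorem}

\begin{theorem}[convergence sets]\label{sets}
Let $U$ be an optimal computer, and let $A\subset(1,\infty)$.
\begin{enumerate}
\item $A$ is the convergence set of some enumeration of $\Dom U$ if and only if
  $A$ is countable.
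\item If $A$ is dense in $(1,\infty)$ and is the range of a computable sequence
  of distinct reals, then $A$ is the convergence set of a recursive enumeration.
  In particular, this holds for the set of all rationals $T>1$.\qed
\end{enumerate}
\end{theorem}

\begin{theorem}[temperatures of convergence]\label{points}
Let $U$ be an optimal computer, and let $T>1$. Then $C(T)$ converges for some
recursive enumeration of $\Dom U$ if and only if $T$ is limit computable.\qed
\end{theorem}

\begin{theorem}[sharpness of the lower bound]\label{values}
The optimal computer $U_0$ of Lemma~\ref{rich} has the following properties.
\begin{enumerate}
\item For every $T>1$, the finite values taken by $C(T)$ under all enumerations
  are exactly the reals $c\ge C_*(T)$.
\item For every computable $T>1$, the finite values taken by $C(T)$ under
  recursive enumerations are exactly the limit computable reals $c\ge C_*(T)$.
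\item There is one recursive enumeration such that
  $\limsup_{k\to\infty}C_k(T)=C_*(T)$ for all $T>1$.\qed
\end{enumerate}
\end{theorem}

The ``only if'' parts of Theorems~\ref{sets} and \ref{points} come from
Theorems~\ref{cluster} and \ref{rigid} below. The examples come from
Theorems~\ref{realize} and \ref{wave}.

It is convenient to replace $T>1$ by
\[
  \gamma=(1-1/T)\ln2\in\Gamma:=(0,\ln2),
\]
so that $2^{-l/T}=2^{-l}e^{\gamma l}$. This change of variable is a
homeomorphism, computable in both directions.
Given an enumeration, let $\mu_k=\sum_{i\le k}2^{-\abs{p_i}}\delta_{\abs{p_i}}$,
and let $z_k(\gamma)$, $m_k(\gamma)$, and $v_k(\gamma)$ be the mass, the mean,
and the variance of $\mu_k^\gamma$. Then $z_k(\gamma)=Z_k(T)$ and
$m_k(\gamma)=E_k(T)$, and differentiation gives
\begin{equation}\label{relations}
  (\ln z_k)'=m_k,\qquad m_k'=v_k,\qquad C_k(T)=\frac{\ln2}{T^2}\,v_k(\gamma).
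\end{equation}
We call $\gamma\in\Gamma$ a \textit{point of convergence} if $v_k(\gamma)$
converges. For $\sigma>1/2$ and $\gamma\in\Gamma$ put
\[
  \rho(\sigma)=\frac{2\sigma+1}{2\sigma-1},\qquad
  \sigma_*(\gamma)=\frac{e^\gamma+1}{2(e^\gamma-1)}.
\]
The function $\rho$ decreases from $\infty$ to $1$, and we have
$\rho(\sigma_*(\gamma))=e^\gamma$ and $C_*(T)=(\ln2/T^2)\sigma_*(\gamma)^2$.

\begin{lemma}\label{basic}
For every enumeration and every $\gamma\in\Gamma$, the following hold at
$\gamma$.
\begin{enumerate}
\item $z_k\to\infty$ and $m_k\to\infty$.
\item $z_k\le e^{\gamma m_k}$.
\item $(m_{k+1}-m_k)^2\le v_{k+1}/z_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim is part of Theorem~\ref{known}~(iii). The second follows,
because the programs below any given length have bounded total weight.

(ii) The Kraft inequality and Jensen's inequality give
$1\ge\sum_le^{-\gamma l}\mu_k^\gamma(l)\ge z_ke^{-\gamma m_k}$.

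(iii) Put $\theta=2^{-\abs{p_{k+1}}/T}/z_{k+1}$ and $u=\abs{p_{k+1}}-m_k$. Then
$m_{k+1}-m_k=\theta u$ and $v_{k+1}=(1-\theta)v_k+\theta(1-\theta)u^2$.
It remains to note that $\theta/(1-\theta)\le1/z_k$.
\end{proof}

\subsection{Obstructions to convergence}

Fix an enumeration. For $M\in\N^+$ let
\[
  \mathcal B_M=\{\,\gamma\in\Gamma\mid v_k(\gamma)\le M\text{ for all }k\,\}.
\]
For $\gamma_1<\gamma_2$ in $\Gamma$, call the interval $(\gamma_1,\gamma_2)$
\textit{tame} if $m_k(\gamma_2)-m_k(\gamma_1)$ is bounded in $k$.
We first show that the means at two nearby points of $\mathcal B_M$ cannot drift
apart.

\begin{theorem}\label{cluster}
For every $M\in\N^+$, every $\gamma_0\in\Gamma$ has a neighborhood $I$ such that
$(\gamma_1,\gamma_2)$ is tame whenever $\gamma_1<\gamma_2$ both lie in
$\mathcal B_M\cap I$.
\end{theorem}

\begin{proof}
Put $r=2\sqrt M$, and choose $k_0$ with $z_{k_0}(\gamma_0/2)\ge M$.
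Let $I\subset(\gamma_0/2,\ln2)$ be an open interval around $\gamma_0$, of length
less than $(\ln9)/(4r+2)$, on which $m_{k_0}$ varies by at most $2r$.
Take $\gamma_1<\gamma_2$ in $\mathcal B_M\cap I$, and put
$\Delta_k=m_k(\gamma_2)-m_k(\gamma_1)\ge0$. Then $\Delta_{k_0}\le2r$.
Since $z_k(\gamma)$ increases in both $k$ and $\gamma$, Lemma~\ref{basic}~(iii)
gives $\abs{\Delta_{k+1}-\Delta_k}\le2$ for $k\ge k_0$.
It therefore suffices to show that $\Delta_k$ never lies in $(2r,2r+2]$.

Suppose that $\Delta_k>2r$. For $i=1,2$, let $P_i$ be the normalization of
$\mu_k^{\gamma_i}$, and let $J_i=[m_k(\gamma_i)-r,m_k(\gamma_i)+r]$.
The two intervals are disjoint, and $P_i(J_i)\ge3/4$ by Chebyshev's inequality.
Hence $P_2(J_2)/P_1(J_2)\ge3$ and $P_2(J_1)/P_1(J_1)\le1/3$.
The density of $P_2$ with respect to $P_1$ is a constant multiple of
$e^{(\gamma_2-\gamma_1)l}$. It follows that
\[
  9\le e^{(\gamma_2-\gamma_1)(\Delta_k+2r)},
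\]
and the choice of $I$ gives $\Delta_k>2r+2$.
\end{proof}

On a tame interval we can pass to complex values of $\gamma$, where the
integrality of the lengths appears as periodicity.

\begin{theorem}\label{rigid}
Let $\gamma$ be a point of convergence which lies in a tame interval. Then
$\gamma$ is isolated among the points of convergence. If the enumeration is
recursive, then $\gamma$ is limit computable.
\end{theorem}

\begin{proof}
Choose $\eta_0>0$ and $\Delta$ such that
$[\gamma-2\eta_0,\gamma+2\eta_0]\subset\Gamma$ and every $m_k$ varies by at most
$\Delta$ on this interval. Put $\eta=\eta_0/(2e^\Delta+2)$, and fix a rational
$x$ with $\abs{x-\gamma}<\eta$. Consider the entire functions
\[
  \varphi_k(s)=e^{-s\,m_k(x)}\,\frac{z_k(x+s)}{z_k(x)} .
\]
They satisfy $\varphi_k(0)=1$ and $\varphi_k'(0)=0$.
On the strip $\abs{\re s}<\eta_0$, \eqref{relations} gives
\[
  \abs{\varphi_k(s)}\le\varphi_k(\re s)
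  =\exp\int_0^{\re s}\bigl(m_k(x+y)-m_k(x)\bigr)\,dy\le e^\Delta .
\]
By the Schwarz lemma, $\abs{\varphi_k-1}\le1/2$ on the disc $\abs{s}<\eta$.
Thus the principal logarithms $\psi_k=\log\varphi_k$ are holomorphic and
uniformly bounded on this disc, and $\psi_k''(s)=v_k(x+s)$ for real $s$ in it.

In particular $v_k(x)$ is bounded. By Lemma~\ref{basic}, $m_k(x)$ tends to
infinity in steps which tend to zero. So for every $n$ there are $a_n,b_n\ge n$
such that $m_{a_n}(x)$ is at distance less than $1/8$ from $\Z$, and
$m_{b_n}(x)$ is at distance less than $1/8$ from $\Z+1/2$.
Since the lengths are integers, $\varphi_k(2\pi i)=e^{-2\pi i\,m_k(x)}$, and so
\begin{equation}\label{phase}
  \re\varphi_{a_n}(2\pi i)\ge1/\sqrt2,\qquad
  \re\varphi_{b_n}(2\pi i)\le-1/\sqrt2 .
\end{equation}
Put $G_n=v_{a_n}-v_{b_n}$. By Montel's theorem, along a subsequence we have
$\varphi_{a_n}\to\varphi$ and $\varphi_{b_n}\to\tilde\varphi$ locally uniformly
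on the strip. Along it, $G_n(x+s)$ converges on the disc, with all derivatives,
to $g(s)=(\log\varphi-\log\tilde\varphi)''(s)$.
The functions $\varphi$ and $\tilde\varphi$ have the same value and the same
first derivative at $0$. If $g$ vanished identically, they would therefore agree
on the disc, and hence on the strip, contrary to \eqref{phase}.
So the zeros of $g$ are isolated. Every point of convergence $x+s$ with
$\abs{s}<\eta$ satisfies $g(s)=0$, which proves the first claim.

Now let the enumeration be recursive. Then $a_n$ and $b_n$ can be found
effectively, so that the functions $G_n$ and their derivatives are uniformly
computable. We have $G_n(\gamma)\to0$. Since $g$ is not identically zero, there
is a least $j\ge1$ such that $G_n^{(j)}(\gamma)$ does not tend to $0$.
Choose a rational $\varepsilon>0$ with
$\lvert G_n^{(j)}(\gamma)\rvert>3\varepsilon$ for infinitely many $n$.
By Cauchy's estimates the functions $G_n^{(j+1)}$ are uniformly bounded near
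$\gamma$. Hence there is an interval $K=[q,q']$ around $\gamma$, with rational
endpoints, on which every $G_n^{(j)}$ varies by less than $\varepsilon$.

The set of $n$ with $\lvert G_n^{(j)}(q)\rvert>2\varepsilon$ is infinite and
r.e. Let $n$ run through an infinite recursive subset of it. Then
$\lvert G_n^{(j)}\rvert>\varepsilon$ on $K$. Compute a rational $y_n\in K$ at
which $\lvert G_n^{(j-1)}\rvert$ is within $1/n$ of its minimum on $K$.
The mean value theorem gives
\[
  \varepsilon\abs{y_n-\gamma}
  \le\lvert G_n^{(j-1)}(y_n)-G_n^{(j-1)}(\gamma)\rvert
  \le2\lvert G_n^{(j-1)}(\gamma)\rvert+1/n .
\]
The right-hand side tends to $0$ by the minimality of $j$. Hence $y_n\to\gamma$.
\end{proof}

\subsection{Construction of enumerations}

We design our examples in continuous time and then round them.

\begin{definition}
A plan for $U$ is a family $(\nu_R)_{R\ge0}$ of measures such that:
\begin{enumerate}
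\item $R\mapsto\nu_R(l)$ is continuous and nondecreasing for every $l$;
\item $\nu_R$ is supported on the rich lengths $l\le2R$;
\item $\nu_R(l)\le l^{-3}$ for all $R$ and all $l\in\N^+$.
\end{enumerate}
The plan is computable if $(R,l)\mapsto\nu_R(l)$ is a computable function.\qed
\end{definition}

\begin{theorem}\label{realize}
For every plan there is an enumeration, recursive if the plan is computable, with
the following property. Whenever $\gamma\in\Gamma$ and
$\liminf_{R\to\infty}R^{-1}\ln\norm{\nu_R^\gamma}>0$, the upper and lower limits
of $v_k(\gamma)$ as $k\to\infty$ equal those of $\Var\nu_R^\gamma$ as
$R\to\infty$.
\end{theorem}

\begin{proof}
Choose rationals $0=r_0<r_1<\dotsb$ tending to infinity such that
$r_j-r_{j-1}\le1$ and $2^l(\nu_{r_j}(l)-\nu_{r_{j-1}}(l))\le1$ for all $j$ and
$l$. Choose integers $N_j(l)\ge0$ with
$2^l\nu_{r_j}(l)-2\le N_j(l)\le2^l\nu_{r_j}(l)$.
For a computable plan these choices can be made effectively.
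Fix a recursive enumeration $q_1,q_2,\dotsc$ of $\Dom U$.

Stage $j\ge1$ has two parts. First, for each $l\le2r_j$, search through the
$q_i$ and list new programs of length $l$ until at least $N_j(l)$ programs of
that length have been listed. This is possible by conditions (ii) and (iii).
Second, list every $q_i$ with $i\le r_j$ and $\abs{q_i}\le r_j$ that has not been
listed yet. The second part ensures that the result is an enumeration.

Let $R\in[r_{j-1},r_j]$, and let $k$ be the number of programs listed at some
moment of stage $j$. All these programs have length at most $2r_j$, and the
number of those of length $l$ lies between $2^l\nu_R(l)-3$ and
$2^l\nu_R(l)+1+r_j$. Each program has weight $2^{-l}e^{\gamma l}\le1$, so
$\norm{\mu_k^\gamma-\nu_R^\gamma}=O(r_j^2)$. Since $\norm{\nu_R^\gamma}$ grows
exponentially, \eqref{perturb} shows that $v_k(\gamma)-\Var\nu_R^\gamma\to0$ as
$j\to\infty$, uniformly over all such $k$ and $R$.
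\end{proof}

An optimal computer may omit many lengths. We compensate for this as follows.
Let $d$ be as in Lemma~\ref{rich}~(i). For large $n$, find rich lengths
\[
  a'\in(n-2d,n-d],\quad a\in(n-d,n],\quad b\in(n,n+d],\quad b'\in(n+d,n+2d].
\]
The probability distribution on $\{a,b\}$ with mean $n$ has variance
$(n-a)(b-n)<d^2$. The one on $\{a',b'\}$ with mean $n$ has variance greater than
$d^2$. A suitable mixture $\kappa_n$ of the two has mean $n$ and variance exactly
$d^2$, and it can be computed from $n$.
For the computer $U_0$ we take instead $d=0$ and $\kappa_n=\delta_n$.

In both cases put $w=2d+1$. For a measure $\xi$ supported on $\{0,1\}$ write
\[
  \xi\langle n\rangle=\xi(0)\kappa_n+\xi(1)\kappa_{n+1}.
\]
This measure is supported on rich lengths within distance $w$ of $n$.
We shall check condition (iii) for plans by the following observation: if $L$ is
large, then a sum over $n\ge L$ of measures of mass $O(n^{-4})$, the $n$th of
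them supported within distance $w$ of $n$, is at most $l^{-3}$ at every $l$.

Next we need a way of adding mass which moves the mean and keeps the variance
fixed. For $\sigma>1/2$ and $t\in[0,1]$, put $a=\sigma-t$ and
\[
  D(t)=\sigma^2+a(a+1)>0,\qquad
  X(t)=\frac{1+a}{D(t)}-\frac{1+\sigma}{D(0)},\qquad
  Y(t)=\frac{\sigma}{D(0)}-\frac{a}{D(t)}.
\]
Then $X(0)=Y(0)=0$. The derivatives $X'=((1+a)^2-\sigma^2)/D^2$ and
$Y'=(\sigma^2-a^2)/D^2$ are positive on $(0,1)$. Hence
\[
  \xi_{\sigma,t}=X(t)\delta_0+Y(t)\delta_1
\]
is a measure which increases with $t$.

\begin{definition}
Let $\gamma_n\to\gamma\in\Gamma$, let $\sigma_n>1/2$ with
$\sigma_n\to\sigma>1/2$, and let $B_n>0$ with
$B_{n+1}/B_n\to\rho(\sigma)e^{-\gamma}$. Let $L>w$ be an integer such that
$\kappa_n$ is defined for $n\ge L$. The steady wave with these data is the family
of measures
\[
  \omega_u(l)=\sum_{n\ge L}B_n\,e^{-\gamma_n(l-n)}\,
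  \xi_{\sigma_n,\chi(u-n)}\langle n\rangle(l)\qquad(u\ge0).
\]
The oscillating wave is defined in the same way, with $t\,\xi_{\sigma_n,1}$ in
place of $\xi_{\sigma_n,t}$. The $n$th term of the sum is called round $n$.
It vanishes for $u\le n$, and it is said to be complete for $u\ge n+1$.\qed
\end{definition}

\begin{theorem}\label{wave}
For either wave and all large $u$, $\norm{\omega_u^\gamma}$ lies between two
positive constant multiples of $B_{\lfloor u\rfloor}e^{\gamma u}$, and so it
grows exponentially. As $u\to\infty$, $\Var\omega_u^\gamma$ converges to
$\sigma^2+d^2$ for the steady wave, and does not converge for the oscillating
wave.
\end{theorem}

\begin{proof}
Write $\rho=\rho(\sigma)$. For a polynomial $P$ of degree at most $2$, put
\[
  \Lambda_t(P)=\frac{P(t)+P(t-2\sigma)}{2D(t)}.
\]
This is integration against a mass distribution on $\R$ with total mass
$1/D(t)$, mean $t-\sigma=-a$, and variance $\sigma^2$.
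On the basis $1-l$, $l$, $l(l-1)$ it takes the values $(1+a)/D(t)$, $-a/D(t)$,
and $1$. Together with $D(0)/D(1)=\rho$, this gives
\[
  \sum_lP(l)\,\xi_{\sigma,t}(l)=\Lambda_t(P)-\Lambda_0(P),\qquad
  \Lambda_1(P)=\rho\,\Lambda_0\bigl(P(\cdot+1)\bigr).
\]
Hence the following series telescopes:
\begin{equation}\label{telescope}
  \sum_{j\ge1}\rho^{-j}\sum_lP(l-j)\,\xi_{\sigma,1}(l)=\Lambda_0(P).
\end{equation}

Put $A_n=B_ne^{\gamma n}$, so that $A_{n+1}/A_n\to\rho>1$. Put
$\tilde P=P+d^2P''/2$, so that $\sum_lP(l)\kappa_n(l)=\tilde P(n)$.
Take the steady wave, let $u=n+t$ with $n\in\N^+$ and $0\le t<1$, and consider
\begin{equation}\label{moment}
  A_n^{-1}\sum_lP(l-n)\,\omega_u^\gamma(l).
\end{equation}
With $t_0=t$ and $t_j=1$ for $j\ge1$, round $n-j$ contributes
\[
  \frac{A_{n-j}}{A_n}\sum_lP(l-n)\,e^{(\gamma-\gamma_{n-j})(l-n+j)}\,
  \xi_{\sigma_{n-j},t_j}\langle n-j\rangle(l),
\]
where only $l$ with $\abs{l-n+j}\le w$ occur.
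For any fixed $\rho_1\in(1,\rho)$, this contribution is
$O((1+j^2)\rho_1^{-j})$ uniformly in $n$ and $t$.
For fixed $j$ it tends, as $n\to\infty$ and uniformly in $t$, to
$\rho^{-j}\sum_l\tilde P(l-j)\xi_{\sigma,t_j}(l)$.
By dominated convergence and \eqref{telescope}, the quantity \eqref{moment} tends
to $\Lambda_t(\tilde P)$ uniformly in $t$.
Taking $P=1,l,l^2$, we obtain the limiting mass $1/D(t)$ and the limiting
variance $\sigma^2+d^2$.

For the oscillating wave the same argument gives the limit
$(1-t)\Lambda_0(\tilde P)+t\Lambda_1(\tilde P)$.
These are the moments of a mixture of two distributions, each of variance
$\sigma^2+d^2$, whose means differ by $1$. The limiting variance is therefore
$\sigma^2+d^2$ for $t=0$ and strictly larger for $t=1/2$.
\end{proof}

\section{The proofs of the main results}\label{proofs}

\subsection{The proof of Theorem~\ref{lower}}

Assume that $\limsup_kv_k(\gamma)<\sigma_*(\gamma)^2$, and drop the argument
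$\gamma$ from the notation. Choose $\sigma\in(1/2,\sigma_*)$ such that
$v_k\le\sigma^2$ for all large $k$. Then $\rho(\sigma)>e^\gamma$.
For $n\in\Z$ put
\[
  Q(n,k)=\sum_l(l-n)(l-n-1)\,\mu_k^\gamma(l)
  =z_k\bigl(v_k+(m_k-n)(m_k-n-1)\bigr).
\]
A product of two consecutive integers is nonnegative. Hence $Q(n,k)$ is
nonnegative and nondecreasing in $k$.

Let $k_n$ be the least $k$ with $m_k\ge n-\sigma$. The sequence $k_n$ is
nondecreasing and unbounded, and $m_{k_n}=n-\sigma+o(1)$ by
Lemma~\ref{basic}~(i) and (iii). Put $q_n=Q(n-1,k_n)$. Then
\begin{align}
  q_n&\le\bigl(\sigma(2\sigma-1)+o(1)\bigr)z_{k_n},\label{qupper}\\
  q_{n+1}&\ge Q(n,k_n)=q_n+2(n-m_{k_n})z_{k_n}
  =q_n+\bigl(2\sigma+o(1)\bigr)z_{k_n}.\notag
\end{align}
Thus $q_n>0$ for large $n$, and
\[
  \liminf_{n\to\infty}\frac{q_{n+1}}{q_n}\ge1+\frac2{2\sigma-1}
  =\rho(\sigma)>e^\gamma .
\]
But \eqref{qupper} and Lemma~\ref{basic}~(ii) give $q_n=O(e^{\gamma n})$.
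This contradiction proves the theorem.\qed

\subsection{The proof of Theorem~\ref{sets}}

Let $\gamma$ be a point of convergence of an enumeration. Then
$\gamma\in\mathcal B_M$ for some $M$, and one of two cases occurs.
\begin{itemize}
\item[(I)] $\gamma$ is isolated in $\mathcal B_M$ from the left or from the
  right.
\item[(II)] $\gamma$ is a limit point of $\mathcal B_M$ from both sides.
\end{itemize}
A set of reals has only countably many points that are isolated from one side.
In case (II), $\gamma$ lies in a tame interval by Theorem~\ref{cluster}, so it is
isolated among the points of convergence by Theorem~\ref{rigid}.
Each case therefore accounts for countably many points, and every convergence set
is countable.

For the converse, regard the countable set $A$ as a subset of $\Gamma$.
Choose distinct $g_1,g_2,\dotsc\in\Gamma$ which form a dense set containing $A$.
We run one wave for each $g_j$, at speeds chosen so that the $j$th wave dominates
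the others at $g_j$.

\medskip\noindent\textbf{The plan.}
Define $s_j$ by $\rho(s_j)=e^{g_j/2}$. Let $\omega_{j,u}$ be the wave with data
$\gamma_n=g_j$, $\sigma_n=s_j$, $B_n=e^{-g_jn/2}$, and $L=L_j$.
We take it steady if $g_j\in A$, and oscillating otherwise.
Put $K_j=\norm{\xi_{s_j,1}}$. For $\gamma\in[0,\ln2)$, the tilt by $\gamma$ of a
complete round $n$ of this wave has mass between
\begin{equation}\label{round}
  e^{-w}K_j\,e^{(\gamma-g_j/2)n}\quad\text{and}\quad
  e^{w}K_j\,e^{(\gamma-g_j/2)n}.
\end{equation}
The upper bound also holds for an incomplete round.
Choose $L_1<L_2<\dotsb$, with $L_1$ large, so that:
\begin{itemize}
\item[(a)] $e^wK_je^{-g_jn/2}\le2^{-j}n^{-4}$ for all $n\ge L_j$;
\item[(b)] $e^wK_j\le2^{-j}L_j$;
\item[(c)] $(x-y)^2\ge2/\sqrt{L_j}$ for all distinct
  $x,y\in\{0,g_1,\dots,g_j\}$.
\end{itemize}
Put
\[
  \nu_R=\sum_j\omega_{j,\,g_jR}.
\]
Call wave $j$ \textit{active} at time $R$ if $g_jR>L_j$. This implies $R>L_j$,
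and inactive waves contribute nothing. By (a), the $n$th rounds of all waves
together have mass at most $n^{-4}$. Hence $(\nu_R)$ is a plan.

Let $y_j(\gamma,R)$ be the mass of the tilt of $\omega_{j,g_jR}$ by $\gamma$, and
put
\[
  h(\gamma,g)=(\gamma-g/2)g=\frac{\gamma^2-(\gamma-g)^2}2 .
\]
At most $R$ rounds of a wave have begun by time $R$. So \eqref{round} and (b)
give
\begin{equation}\label{massupper}
  y_j(\gamma,R)\le2^{-j}R^2\exp\bigl(R\max\{0,h(\gamma,g_j)\}\bigr).
\end{equation}
For fixed $j$ and $\gamma$, the last complete round shows that there is
$\varepsilon>0$ with
\begin{equation}\label{masslower}
  y_j(\gamma,R)\ge\varepsilon\exp\bigl(R\,h(\gamma,g_j)\bigr)
  \quad\text{for all large }R.
\end{equation}
Since the $g_j$ are dense, $\norm{\nu_R^\gamma}$ grows exponentially for every
$\gamma\in\Gamma$. By Theorem~\ref{realize}, it remains to prove that
$\Var\nu_R^\gamma$ converges exactly for $\gamma\in A$.

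\medskip\noindent\textbf{The case $\gamma=g_i$.}
Suppose that wave $i$ is active at time $R$. If $j\ne i$ is also active, then
(c) gives $\max\{0,h(g_i,g_j)\}\le g_i^2/2-1/\sqrt R$.
By \eqref{massupper} and \eqref{masslower},
\[
  \sum_{j\ne i}y_j(g_i,R)=O\bigl(R^2e^{-\sqrt R}\bigr)\,y_i(g_i,R).
\]
By \eqref{perturb}, the other waves change the variance by $o(1)$.
Theorem~\ref{wave} now shows that $\Var\nu_R^{g_i}$ converges if and only if wave
$i$ is steady, that is, if and only if $g_i\in A$.

\medskip\noindent\textbf{The case $\gamma\notin\{g_1,g_2,\dotsc\}$.}
We show that $\Var\nu_R^\gamma$ is unbounded. Assume instead that it is at most
$M$ for all large $R$. All masses in this paragraph and the next are tilted by
$\gamma$.
By \eqref{massupper}, the waves with $g_j>3\gamma/2$ have total mass at most
$R^2e^{3\gamma^2R/8}$. By \eqref{masslower}, applied to some $g_i$ close to
$\gamma$, this is less than one tenth of $\norm{\nu_R^\gamma}$ for large $R$.
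For the other waves we have $\gamma-g_j/2\ge\gamma/4$.
By \eqref{round} there is then a constant $b$, independent of $j$ and $R$, such
that each of these waves has at least nine tenths of its mass in
$[g_jR-b,g_jR+b]$.

By Chebyshev's inequality, some interval of length $8\sqrt M$ carries at least
nine tenths of $\norm{\nu_R^\gamma}$. By (c), the points $g_jR$ of active waves
are at least $R^{3/4}$ apart. For large $R$ this interval therefore meets
$[g_jR-b,g_jR+b]$ for at most one active $j$. Discarding the three exceptional
tenths, we find that a single wave carries at least seven tenths of
$\norm{\nu_R^\gamma}$.

The sets $\{R\mid y_j(\gamma,R)>\norm{\nu_R^\gamma}/2\}$, $j\in\N^+$, are open
and pairwise disjoint, and we have just seen that they cover a half-line.
By connectedness one of them, say the $j$th, contains that half-line.
Since $g_j\ne\gamma$, we can choose $g_i$ so close to $\gamma$ that
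$h(\gamma,g_i)>\max\{0,h(\gamma,g_j)\}$. Then
$y_i(\gamma,R)/y_j(\gamma,R)\to\infty$ by \eqref{massupper} and
\eqref{masslower}, a contradiction. This proves part (i).

\medskip
Under the hypotheses of part (ii), let $g_1,g_2,\dotsc$ be the given computable
sequence, transferred to $\Gamma$. All waves are then steady, and the $L_j$ can
be chosen effectively. The plan is computable, so the enumeration is
recursive.\qed

\subsection{The proof of Theorem~\ref{points}}

Let $\gamma\in\mathcal B_M$ be a point of convergence of a recursive enumeration.
In case (II) above, $\gamma$ is limit computable by Theorems~\ref{cluster} and
\ref{rigid}. In case (I), suppose that $[q,\gamma)\cap\mathcal B_M=\emptyset$ for
a rational $q\in(0,\gamma)$. For rational $q'\in(q,\ln2)$, compactness gives
\[
  q'<\gamma\iff
  \exists K\ \ \min_{x\in[q,q']}\ \max_{k\le K}\,v_k(x)>M .
\]
The condition on the right is r.e., so $\gamma$ is left-computable.
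In the same way, a point of $\mathcal B_M$ which is isolated from the right is
right-computable. Thus $\gamma$, and with it $T$, is limit computable.

The converse follows from the next theorem, with $c$ a large integer.

\begin{theorem}\label{single}
Let $U$ be an optimal computer, and let $d$ be the constant used to define its
measures $\kappa_n$. If $T>1$ and $c\ge C_*(T)+d^2(\ln2)/T^2$, then $C(T)=c$ for
some enumeration of $\Dom U$. If $T$ and $c$ are limit computable, then the
enumeration can be chosen recursive.
\end{theorem}

\begin{proof}
Put $\sigma=(cT^2/\ln2-d^2)^{1/2}$. Then $\sigma\ge\sigma_*(\gamma)$, so
$\rho(\sigma)e^{-\gamma}\le1$. Choose rationals $\gamma_n\to\gamma$ and
$\sigma_n\to\sigma$ with $\sigma_n>1/2$. If $T$ and $c$ are limit computable,
choose both sequences computable. Put
\[
  B_n=n^{-4}\prod_{i=1}^n\min\{1,\rho(\sigma_i)e^{-\gamma_i}\}.
\]
Then $B_{n+1}/B_n\to\rho(\sigma)e^{-\gamma}$, so these data define a steady wave.
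Its $n$th round has mass $O(n^{-4})$. Hence $\nu_R=\omega_R$ is a plan if $L$ is
large, and it is computable if the two sequences are.
By Theorems~\ref{realize} and \ref{wave}, the resulting enumeration satisfies
$v_k(\gamma)\to\sigma^2+d^2$, that is, $C_k(T)\to c$.
\end{proof}

\subsection{The proof of Theorem~\ref{values}}

For $U_0$ we have $d=0$, so part (i) follows from Theorems~\ref{lower} and
\ref{single}. So does part (ii), once we note that $C_k(T)$ is a computable
sequence of reals when $T$ is computable and the enumeration is recursive.

For part (iii), take the computable plan with $\nu_R(l)=l^{-3}\chi(R-l)$ for
$l\ge4$, and $\nu_R(l)=0$ otherwise. Fix $\gamma\in\Gamma$, put $\rho=e^\gamma$,
and let $R=n+t$ with $0\le t<1$. Shift $\nu_R^\gamma$ by $-n$ and divide it by
$n^{-3}\rho^n$. By dominated convergence, its moments of order $0$, $1$, and $2$
tend, uniformly in $t$, to those of
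$t\delta_0+\sum_{j\ge1}\rho^{-j}\delta_{-j}$.
The geometric part of this measure has mean $-\rho/(\rho-1)$ and variance
$\rho/(\rho-1)^2$. If $\theta$ is the share of the atom at $0$ in the total mass,
then the variance of the whole measure is
\[
  \frac{(1-\theta)\rho+\theta(1-\theta)\rho^2}{(\rho-1)^2}
  =\frac{(\rho-\rho\theta)(1+\rho\theta)}{(\rho-1)^2}
  \le\frac{(\rho+1)^2}{4(\rho-1)^2}=\sigma_*(\gamma)^2 .
\]
Theorem~\ref{realize} thus gives one recursive enumeration with
$\limsup_kC_k(T)\le C_*(T)$ for all $T>1$. Equality holds by
Theorem~\ref{lower}.\qed

\section{Some properties of recursive enumerations}\label{further}

Theorem~\ref{single} shows that convergence of the specific heat above the
critical temperature does not force partial randomness.
For every optimal computer and every limit computable $T>1$, some recursive
enumeration makes $C(T)$ an integer. This applies both to $T=2$ and to
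$T=1+\Omega$, whose compression rates are $0$ and $1$.

The next theorem shows that the computability of the individual temperatures in
Theorem~\ref{sets}~(ii) is necessary. It also shows that the rationals in that
theorem cannot be replaced by all computable reals.

\begin{theorem}
For every recursive enumeration of the programs for an optimal computer, the
following hold.
\begin{enumerate}
\item If the convergence set is dense in $(1,\infty)$, then all its elements are
  computable.
\item Every nonempty open subinterval of $(1,\infty)$ contains a computable $T$
  at which $C(T)$ does not converge.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{rigid} there is no tame interval. By Theorem~\ref{cluster},
every point of $\mathcal B_M$ is then isolated from both sides. As in the proof
of Theorem~\ref{points}, such a point is both left-computable and
right-computable.

(ii) Let $J$ be the corresponding subinterval of $\Gamma$. If $J$ contains a tame
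interval, then by Theorem~\ref{rigid} it contains an interval with no point of
convergence, and we are done. Otherwise Theorem~\ref{cluster} shows that each
$\mathcal B_M$ is nowhere dense in $J$. We can then effectively find nested
closed intervals $J\supset J_1\supset J_2\supset\dotsb$ with rational endpoints
such that $J_M$ has length in $(0,2^{-M})$ and some $v_k$ exceeds $M$ throughout
$J_M$. Their common point is computable and lies in no $\mathcal B_M$.
\end{proof}

Finally, the specific heat can also be made to behave like $Z(T)$ and $E(T)$ in
Theorem~\ref{known}~(iii).

\begin{theorem}
Every optimal computer has a recursive enumeration such that $C_k(T)\to\infty$
for all $T>1$.
\end{theorem}

\begin{proof}
For large $L$, the measures
\[
  \nu_R=\sum_{L\le n<R}n^{-4}\chi(R-n)\,e^{-n^2/(2R)}\kappa_n
\]
form a computable plan. Fix $\gamma\in\Gamma$. Up to a bounded factor, the tilt
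of the $n$th term has mass
\[
  e^{\gamma^2R/2}\,n^{-4}\chi(R-n)\,e^{-(n-\gamma R)^2/(2R)}.
\]
This is $O(R^{-4}e^{\gamma^2R/2})$ uniformly in $n$, as one sees by treating
$n\ge\gamma R/2$ and $n<\gamma R/2$ separately. For large $R$, the terms with
$\abs{n-\gamma R}\le\sqrt R$ contribute at least a positive constant times
$R^{-7/2}e^{\gamma^2R/2}$. Each length receives mass from boundedly many terms,
so each length has probability $O(R^{-1/2})$ under the normalization of
$\nu_R^\gamma$. Chebyshev's inequality gives $\Var\nu_R^\gamma\to\infty$, and
Theorem~\ref{realize} completes the proof.
\end{proof}

\end{document}
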